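\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}^n}

\title{The Scale of Gr\"unbaum's Inequality in Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean convex body always has a $\frac1e$-centerpoint, while Rusciano showed that in hyperbolic space $\Hn$ only $\frac1{n+1}$ can be guaranteed. We determine how one constant turns into the other as the body grows. For bodies of diameter at most $D$, put $L=n(\cosh D-1)$. As $L\to\infty$, the best guarantee is asymptotic to $\max\{\frac1{n+1},\frac{\log L}{L}\}$, uniformly in $n$. Thus a dimension-free constant survives up to diameter of order $n^{-1/2}$, and the worst case is already reached at diameter $\log\log n+\log 2$. The lower bound comes from a Gr\"unbaum inequality for the hyperbolic centroid. Constant curvature is essential: in arbitrarily small perturbations of $\Hn$, arbitrarily small convex bodies can have no centerpoint better than $(1+o(1))\frac{\log n}{n}$.
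\end{abstract}

\section{Overview}
\subsection{Introduction}

A point is a $\beta$-centerpoint of a set if every halfspace based at it holds at least a $\beta$-fraction of the volume. The value of $\beta$ is the progress that one step of a cutting plane method is sure to make. Gr\"unbaum \cite{G} proved that the centroid of a convex body in $\R^n$ achieves $\beta=(\frac n{n+1})^n>\frac1e$. Rusciano found that negative curvature removes this advantage of convex bodies over arbitrary measures. We use both halves of his result.

\begin{theorem}[Rusciano \cite{R}]\label{thm:R}
Every absolutely continuous probability measure on an $n$-dimensional Hadamard manifold has a $\frac1{n+1}$-centerpoint. For each $n\ge2$ and $\epsilon>0$, the uniform measure on some convex body in $\Hn$ has no $(\frac1{n+1}+\epsilon)$-centerpoint.
\end{theorem}

The examples in \cite{R} have diameter tending to infinity in each fixed dimension. Very small bodies in $\Hn$, on the other hand, are nearly Euclidean. This paper asks what happens in between: \emph{how large must a convex body be before it loses its good centerpoints?}

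Let $\beta_n(D)$ be the best centerpoint constant that can be guaranteed for convex bodies of diameter at most $D$ in $\Hn$. Precise definitions are in Section \ref{sec:defs}. Our main result says that the answer is governed by the single parameter
\[
L=n(\cosh D-1).
\]

\begin{theorem}\label{thm:main}
As $L\to\infty$, uniformly in $n\ge2$,
\[
\beta_n(D)=(1+o(1))\max\left\{\frac1{n+1},\ \frac{\log L}{L}\right\}.
\]
When $L$ is bounded, $\beta_n(D)$ is bounded away from zero.
\end{theorem}

So there are two transitions as $n\to\infty$. First, $\beta_n(D_n)$ stays bounded away from zero if and only if $D_n=O(n^{-1/2})$. Second, for every fixed $t\in\R$,
\[
n\,\beta_n(\log\log n+t)\longrightarrow\max\{1,\,2e^{-t}\}.
\]
Between them, bodies of any fixed diameter beat Theorem \ref{thm:R} by a factor asymptotic to $\frac{\log n}{\cosh D-1}$, and in general by no more.

The term $\frac{\log L}{L}$ is achieved by an explicit point.

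\begin{theorem}\label{thm:centroid}
Let $S\subset\Hn$ be a convex body of diameter at most $D$. If a halfspace based at the centroid of $S$ holds a $\delta$-fraction of its volume, then
\begin{equation}\label{eq:centroid}
\delta\,\bigl(1+2\delta(1-\delta)(\cosh D-1)\bigr)^{n/2}\ \ge\ \Bigl(\frac n{n+1}\Bigr)^n .
\end{equation}
In particular $\delta e^{L\delta}\ge\frac1e$. Equivalently, $\delta\ge W(L/e)/L$, where Lambert's function $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$.
\end{theorem}

Letting $D\to0$ in \eqref{eq:centroid} recovers Gr\"unbaum's inequality with its sharp constant. Since $W(L/e)\sim\log L$, Theorem \ref{thm:main} shows that for $L\to\infty$ with $\cosh D\le\log n$, no other choice of point has an asymptotically better worst case than the centroid.

One might expect similar bounds for small bodies whenever the curvature is bounded. They fail, however close the curvature is to a constant.

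\begin{theorem}\label{thm:variable}
For every $\epsilon>0$ there is $n_0$ such that the following holds for all $n\ge n_0$ and $D>0$. There are Hadamard metrics on $\Hn$, equal to the hyperbolic metric outside a fixed compact set and arbitrarily close to it in $C^\infty$, each of which admits a convex body of diameter at most $D$ with no $(1+\epsilon)\frac{\log n}{n}$-centerpoint.
\end{theorem}

Thus on general Hadamard manifolds, no assumption on diameter and curvature pinching improves Theorem \ref{thm:R} by more than a factor of about $\log n$.

The closest earlier work is the spherical Gr\"unbaum inequality of Myroshnychenko, Ryabogin, Tatarko and Yaskin \cite{MRTY}. On the sphere the Euclidean constant holds for all convex bodies, so there is no transition. Their proof, like ours of Theorem \ref{thm:centroid}, starts by reducing to a segment. Brunel, Ohta and Serres \cite{BOS} treat spaces of non-negative Ricci curvature that contain a line, and \cite{JCM} obtains the constant $\frac1{n+1}$ for horospherical depth on Hadamard manifolds. In $\Hn$ we know of only one earlier bound besides Theorem \ref{thm:R}. It comes from transferring the Euclidean result through the Klein model, as is done for the ellipsoid method in \cite{CMB}. Comparing volume elements gives $\beta_n(D)\ge e^{-1}(\cosh D)^{-(n+1)}$, which for small $D$ is exponentially small in $L$.

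\subsection{Definitions and Notation}\label{sec:defs}

Throughout, $n\ge2$. A \emph{convex body} in a Hadamard manifold $M$ is a compact, geodesically convex set with non-empty interior. For a set $S$ of finite positive volume, $\mu_S$ denotes the normalized Riemannian volume on $S$.

\begin{definition}
The \textbf{halfspaces} based at $c\in M$ are the sets
\[
\{y\in M \mid \langle v,\exp_c^{-1}y\rangle_c\ge0\},\qquad 0\ne v\in T_cM .
\]
The \textbf{depth} of $c$ in $S$ is the infimum of their $\mu_S$-measures, and $c$ is a $\beta$-\textbf{centerpoint} if its depth is at least $\beta$. We write $\beta(S)$ for the supremum of the depth over $c\in M$, and
\[
\beta_n(D)=\inf\{\beta(S)\mid S\subset\Hn\text{ a convex body},\ \diam S\le D\}.
\]
\end{definition}

These halfspaces are the complements of the open ones in \cite{R}, and the notion of centerpoint is the same.

We regard $\Hn$ as the upper sheet of the hyperboloid $y_0^2-y_1^2-\dots-y_n^2=1$ in $\R^{n+1}$. The halfspaces based at $c$ are then the sets $\{\ell\ge0\}$, where $\ell$ is a non-zero linear function on $\R^{n+1}$ with $\ell(c)=0$. In the Klein model they appear as Euclidean halfspaces. Appendix \ref{app} collects the formulas we need.

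\begin{definition}
The \textbf{centroid} of a compactly supported probability measure $\mu$ on $\Hn$ is the point of $\Hn$ on the ray through $\int y\,d\mu(y)$. The centroid of a convex body $S$ is that of $\mu_S$.
\end{definition}

This is the centroid used in \cite{Gal,HMTY}. It minimizes the mean of $\cosh d(\cdot,y)$, and in general differs from the minimizer of the mean squared distance.

The first candidate for a body without good centerpoints is the regular ideal simplex $T_n$, which in the Klein model is a regular simplex inscribed in the unit ball. It is conjectured in \cite{R} that a hyperplane through its center, parallel to a facet, cuts off a $\frac1{n+1}$-fraction of the volume. This is not so, and the reason shows what our examples must overcome. (Theorem \ref{thm:R} does not depend on the conjecture.)

\begin{proposition}\label{prop:ideal}
As $n\to\infty$, the fraction of $T_n$ on the vertex side of such a hyperplane tends to $\frac1e$. So does $\beta(T_n)$.
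\end{proposition}

\begin{proof}
Let $\nu_n$ be normalized Lebesgue measure on $T_n$, and let $w=(1-|x|^2)^{-(n+1)/2}$ be the hyperbolic volume density. The hyperbolic volume of $T_n$ is asymptotic to $e\sqrt n/n!$ \cite{Mil,Mar}. Its Euclidean volume is $\frac{\sqrt{n+1}}{n!}(1+\frac1n)^{n/2}$. Hence $\int w\,d\nu_n\to\sqrt e$.

In barycentric coordinates $\lambda$ we have $n|x|^2=(n+1)|\lambda|^2-1$. Under $\nu_n$, the vector $\lambda$ consists of $n+1$ independent exponential variables divided by their sum. By the law of large numbers $n|x|^2\to1$, and so $w\to\sqrt e$, in probability. Scheff\'e's lemma now shows that the total variation distance between $\mu_{T_n}$ and $\nu_n$ tends to zero. For $\nu_n$, both quantities in the statement equal $(\frac n{n+1})^n$.
\end{proof}

In high dimension, then, the ends of a regular simplex are too thin to hold its volume, even when they are infinitely far apart. Our examples thicken the ends by adding a small section of a cube.

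\subsection{Overview and Conclusion}

\begin{itemize}
\item Section \ref{sec:lower} proves Theorem \ref{thm:centroid}.
\item Section \ref{sec:upper} builds matching examples and completes the proof of Theorem \ref{thm:main}.
\item Section \ref{sec:variable} proves Theorem \ref{thm:variable}.
\item Appendix \ref{app} reviews the Klein model and states the localization lemma.
\end{itemize}

Two questions remain. For bounded $L$ we determine $\beta_n(D)$ only up to a constant factor. We also do not know whether the factor $\log n$ in Theorem \ref{thm:variable} can be removed.

\section{Depth of the Centroid}\label{sec:lower}

One proof of Gr\"unbaum's inequality applies Jensen's inequality to the $n$-th root of the volume of a cap, which is concave in the position of the cutting hyperplane; see \cite{FLLMT} for general forms of this argument. In $\Hn$ concavity fails, by a factor that can be exponentially large in $L$ at the midpoint of two positions. However, the loss is much smaller when the interpolation weight $\tau$ is close to $0$. We will arrange for the average weight to be exactly the fraction $\delta$ that we are trying to bound.

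In this section put
\[
\kappa(\tau)=\sqrt{1+2\tau(1-\tau)(\cosh D-1)},\qquad 0\le\tau\le1 .
\]
This function is concave, is at least $1$, and increases on $[0,\frac12]$. Since $(\frac n{n+1})^n\le\frac12$, there is a unique $b\in(0,\frac12]$ with $b\,\kappa(b)^n=(\frac n{n+1})^n$, and \eqref{eq:centroid} is equivalent to $\delta\ge b$.

A \emph{needle} is a probability measure $\nu$ on a geodesic segment, with density $a^{n-1}$ with respect to arclength, where $a$ is a linear function on $\R^{n+1}$ that is positive inside the segment. We identify points of the geodesic with their arclength coordinates, and put $G(x)=\nu([x,\infty))$. For points $x,y$ and $\tau\in(0,1)$, let $m_\tau(x,y)$ be the point of $\Hn$ on the ray through the vector $(1-\tau)x+\tau y\in\R^{n+1}$. In arclength coordinates, $z=m_\tau(x,y)$ is the solution of
\begin{equation}\label{eq:z}
(1-\tau)\sinh(x-z)+\tau\sinh(y-z)=0 .
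\end{equation}

The first lemma is a one-dimensional relative of the Riemannian Brunn--Minkowski inequality \cite{CMS}. It is proved by the usual monotone transport.

\begin{lemma}\label{lem:BM}
Let $x,y$ be interior points of a needle of length at most $D$. Then
\[
\kappa(\tau)\,G(m_\tau(x,y))^{1/n}\ge(1-\tau)G(x)^{1/n}+\tau G(y)^{1/n}.
\]
\end{lemma}

\begin{proof}
Put $A=G(x)^{1/n}$ and $B=G(y)^{1/n}$. For $0<r\le1$ define $x_r,y_r$ by $G(x_r)=rA^n$ and $G(y_r)=rB^n$, and let $z_r=m_\tau(x_r,y_r)$. Thus
\[
-x_r'=A^n\,a(x_r)^{1-n},\qquad -y_r'=B^n\,a(y_r)^{1-n}.
\]
The Lorentzian length $N$ of the vector $(1-\tau)x_r+\tau y_r$ satisfies
\[
N=(1-\tau)\cosh(x_r-z_r)+\tau\cosh(y_r-z_r)=\sqrt{1+2\tau(1-\tau)(\cosh(x_r-y_r)-1)}\le\kappa(\tau).
\]
Linearity of $a$ gives $Na(z_r)=(1-\tau)a(x_r)+\tau a(y_r)$. Differentiating \eqref{eq:z} and using $\cosh\ge1$ gives $-Nz_r'\ge-(1-\tau)x_r'-\tau y_r'$. Therefore
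\begin{align*}
\kappa(\tau)^n\frac{d}{dr}G(z_r)
&\ge\bigl((1-\tau)a(x_r)+\tau a(y_r)\bigr)^{n-1}\left(\frac{(1-\tau)A^n}{a(x_r)^{n-1}}+\frac{\tau B^n}{a(y_r)^{n-1}}\right)\\
&\ge\bigl((1-\tau)A+\tau B\bigr)^n,
\end{align*}
by H\"older's inequality. Now integrate over $0<r\le1$.
\end{proof}

\begin{lemma}\label{lem:needle}
A needle of length at most $D$ has mass at least $b$ on each side of its centroid.
\end{lemma}

\begin{proof}
Place the centroid at $0$, so that $\int\sinh t\,d\nu(t)=0$. By symmetry it is enough to bound $\delta=G(0)$. We write $\nu$ as a mixture of two-point measures with centroid $0$, as in the classical Skorokhod embedding. Let $I=\int_{t>0}\sinh t\,d\nu=-\int_{t<0}\sinh t\,d\nu$. On pairs $x<0<y$ define
\[
d\pi=\frac{\sinh y-\sinh x}{I}\,d\nu(x)\,d\nu(y),\qquad \tau=\frac{-\sinh x}{\sinh y-\sinh x}.
\]
For any bounded measurable $\phi$,
\[
\int(1-\tau)\phi(x)\,d\pi=\int_{x<0}\phi\,d\nu,\qquad \int\tau\,\phi(y)\,d\pi=\int_{y>0}\phi\,d\nu .
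\]
In particular $\pi$ is a probability measure and $\int\tau\,d\pi=\delta$. Also $m_\tau(x,y)=0$ by \eqref{eq:z}. Concavity of $\kappa$ and Lemma \ref{lem:BM} give
\[
\kappa(\delta)\,\delta^{1/n}\ge\int\kappa(\tau)\,G(0)^{1/n}\,d\pi\ge\int G^{1/n}\,d\nu=\frac n{n+1},
\]
where the last step uses that $G$ is uniformly distributed on $[0,1]$ under $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:centroid}]
Suppose that a non-zero linear function $\ell$ vanishes at the centroid of $S$ and that $\mu_S(\ell\ge0)<b$. Then $\int\ell\,d\mu_S=0$. After adding a small positive multiple of $y_0$ to $\ell$, we have
\[
\int\ell\,d\mu_S>0,\qquad \mu_S(\ell\ge0)<b .
\]
Pass to the Klein model, with volume density $w$, and regard $\ell$ as a function on the ball. The functions
\[
f_1=w\,(\ell_+\mathbf 1_{\inte S}-\ell_-\mathbf 1_S),\qquad f_2=w\,(b\,\mathbf 1_{\inte S}-\mathbf 1_{S\cap\{\ell\ge0\}}),
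\]
extended by zero, are lower semicontinuous and have positive integrals. Apply the localization lemma, Theorem \ref{thm:LS}.

The resulting segment is not a single point, since $f_2<0$ wherever $f_1>0$. It meets $\inte S$, and so it meets $\partial S$ in at most two points. By Lemma \ref{lem:klein}, its intersection with $S$ carries a needle $\nu$, of length at most $D$, with
\[
\int\ell\,d\nu>0,\qquad \nu(\ell\ge0)<b .
\]
The first inequality says that $\ell$ is positive at the centroid of $\nu$. A linear function changes sign at most once along a geodesic, so $\ell$ is positive on one whole side of that centroid. The second inequality then contradicts Lemma \ref{lem:needle}.

This proves \eqref{eq:centroid}. The last assertion follows from $\kappa(\delta)^n\le e^{L\delta}$.
\end{proof}

\section{Upper Bound on the Depth of Centerpoints}\label{sec:upper}

Theorem \ref{thm:centroid} concerns a single point. To match it we need a body in which every point has small depth.

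\begin{proposition}\label{prop:example}
Let $0<\epsilon\le\frac1{50}$. For all sufficiently large $k$ and all $n\ge k-1$, there is a convex body $S\subset\Hn$ with
\[
n(\cosh(\diam S)-1)\le(1+9\epsilon)\,k\log k,\qquad \beta(S)\le\frac{1+\epsilon}{k}.
\]
\end{proposition}

As in \cite{R}, the volume will gather in symmetric clusters at the vertices of a simplex, and halfspaces will isolate one cluster at a time. The difficulty is to achieve this with the vertices close together. Two things must be checked. Almost no volume may lie between the clusters. Also, each cluster may send only a fraction $o(\frac1k)$ of its volume into the halfspace that isolates another. The second requirement is the source of the factor $\log k$.

\begin{proof}
Put $\gamma=(1+8\epsilon)\frac{k\log k}{n}$. All asymptotic statements are for $k\to\infty$, uniformly in $n\ge k-1$. Note that $\gamma=O(\log k)$.

\medskip
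\noindent\emph{The body.} The quadratic form $Q(\lambda)=(1+\gamma)(\sum\lambda_i)^2-\gamma|\lambda|^2$ on $\R^k$ has exactly one positive direction. We use the Klein model of $\Hn$ given by the form $Q(\lambda)-|z|^2$ on $\R^k\times\R^{n+1-k}$ and the hyperplane $\sum\lambda_i=1$. On this hyperplane
\[
Q(\lambda)=1+\gamma(1-|\lambda|^2).
\]
Let $\Delta$ be the convex hull of $e_1,\dots,e_k$, and set
\[
F=\Bigl\{f\in\R^k \Bigm| \sum f_i=0,\ |f_i|\le\frac\epsilon k\Bigr\},\qquad P=\Delta+F,\qquad S=P\times\{|z|\le\eta\}.
\]
Here $\eta>0$ will be chosen last, and the second factor is absent if $n=k-1$.

A point $\lambda$ of the hyperplane lies in $P$ exactly when some $f$ with zero sum satisfies $-\frac\epsilon k\le f_i\le\min\{\lambda_i,\frac\epsilon k\}$ for all $i$. Hence
\begin{equation}\label{eq:member}
\lambda\in P\iff \min_i\lambda_i\ge-\frac\epsilon k\ \text{ and }\ \sum_i\min\Bigl\{\lambda_i,\frac\epsilon k\Bigr\}\ge0 .
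\end{equation}
Write $s(\lambda)=1-\max_i\lambda_i$. For $\lambda=p+f$ and $\lambda'=p'+f'$ in $P$ we have $|\langle\lambda,\lambda'\rangle-\langle p,p'\rangle|\le3\epsilon/k$. Together with $|p|^2\le\max_i p_i$ and $|\lambda|^2\ge(1-s)^2$, this gives
\begin{equation}\label{eq:Q}
\langle\lambda,\lambda'\rangle\ge-\frac1k,\qquad 1+\gamma\Bigl(s_+-\frac1k\Bigr)\le Q(\lambda)\le1+2\gamma s .
\end{equation}
So $P\times\{0\}$ lies inside the model. By \eqref{eq:dist}, any two of its points satisfy
\[
\cosh d=\frac{1+\gamma(1-\langle\lambda,\lambda'\rangle)}{\sqrt{Q(\lambda)Q(\lambda')}}\le\frac{1+\gamma+\gamma/k}{1-\gamma/k}=1+(1+o(1))\gamma .
\]
This proves the diameter bound, for $k$ large and $\eta$ small.

Every point $c$ of the model has a coordinate $\lambda_i(c)\ge\frac1k$, and $\{\lambda_i\ge\lambda_i(c)\}$ is a halfspace based at $c$. By symmetry, $\beta(S)\le\mu_S(\lambda_1\ge\frac1k)$. As $\eta\to0$, the law of $\lambda$ under $\mu_S$ converges in total variation to the probability measure
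\[
d\nu=Z^{-1}Q^{-(n+1)/2}\,d\lambda_2\cdots d\lambda_k\quad\text{on }P .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\nu\Bigl(\lambda_1\ge\frac1k\Bigr)\le\frac{1+o(1)}{k}.
\end{equation}

\medskip
\noindent\emph{The volume lies in the clusters.} Put $s_0=\frac\epsilon{1+\gamma}$, so that $ks_0\to\infty$. We show that $\nu(s>s_0)=o(\frac1k)$.

A sum of $k-1$ independent uniform variables on $[-1,1]$ has a symmetric unimodal density, so it lies in $[-1,1]$ with probability at least $\frac1k$. Hence $F$ has volume at least $\frac1k(2\epsilon/k)^{k-1}$ in the coordinates $\lambda_2,\dots,\lambda_k$. On $e_1+F$ we have $Q\le1+2\epsilon\gamma/k$, and so $Q^{-(n+1)/2}\ge\frac1k$. Therefore
\[
Z\ge k^{-2}(2\epsilon/k)^{k-1}.
\]

Let $s_0\le t\le1$. If $\lambda=p+f\in P$ has $\lambda_1\ge1-2t$, then $p_1\ge1-3t$, and so $\sum_{i\ge2}(|\lambda_i|-\frac\epsilon k)_+\le3t$. For any $\theta>0$, the set of such $\lambda$ has volume at most
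\[
e^{3t\theta}\left(\int_\R e^{-\theta(|u|-\epsilon/k)_+}\,du\right)^{k-1}\le\Bigl(\frac{2\epsilon}k\Bigr)^{k-1}\exp\Bigl(3t\theta+\frac{k^2}{\epsilon\theta}\Bigr).
\]
Take $\theta=k/\sqrt{\epsilon t}$ and sum over the $k$ possible largest coordinates. Since $Q\ge1+\gamma t/2$ where $s\ge t$, by \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:shell}
\nu(t\le s\le2t)\le k^3\exp\Bigl(4k\sqrt{t/\epsilon}-\frac n2\log\bigl(1+\tfrac{\gamma t}2\bigr)\Bigr).
\end{equation}

We claim that the negative term dominates. The function $\log(1+u)/\sqrt u$ first increases and then decreases. So the minimum of $\log(1+\gamma t/2)/\sqrt t$ over $[s_0,1]$ is attained at an endpoint. At $t=1$ the value is at least $\frac12\log(1+\gamma)$. At $t=s_0$ it is at least
\[
\frac{\gamma\sqrt{s_0}}4=\frac{\sqrt\epsilon}4\,\frac\gamma{\sqrt{1+\gamma}}\ge\frac{\sqrt\epsilon}4\log(1+\gamma).
\]
Moreover $x\log(1+\frac{\log k}x)$ increases in $x$, and $\frac nk\ge\frac12$, so
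\[
\frac nk\log(1+\gamma)\ge\frac12\log(1+2\log k)\longrightarrow\infty .
\]
For large $k$, the exponent in \eqref{eq:shell} is therefore at most $-k\sqrt t\le-\sqrt k$. Summing over $t=s_0,2s_0,4s_0,\dots$ gives $\nu(s>s_0)\le k^4e^{-\sqrt k}$.

\medskip
\noindent\emph{The clusters have light tails.} The sets $E_j=\{\lambda\in P\mid\lambda_j\ge1-s_0\}$ are disjoint and have equal mass, and their union is $\{s\le s_0\}$. For $j\ne1$ let $B_j=E_j\cap\{\lambda_1\ge\frac1k\}$, and consider the translation
\[
T\lambda=\lambda+\frac{1-\epsilon}k(e_j-e_1).
\]
By \eqref{eq:member}, $T$ maps $B_j$ into $E_j$. On $B_j$ we have $\lambda_j\ge1-\epsilon$, $\lambda_1\le s_0+2\epsilon/k\le2\epsilon$ and $Q\le1+2\epsilon$. Hence
\[
\frac{Q(T\lambda)}{Q(\lambda)}\le1-\frac{2\gamma(1-\epsilon)(\lambda_j-\lambda_1)}{k\,Q(\lambda)}\le1-\frac{2\gamma(1-6\epsilon)}k .
\]
So $T$ multiplies the density of $\nu$ by at least
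\[
e^{n\gamma(1-6\epsilon)/k}=k^{(1+8\epsilon)(1-6\epsilon)}\ge k^{1+\epsilon}.
\]
Since $T$ preserves Lebesgue measure, $\nu(B_j)\le k^{-1-\epsilon}\nu(E_j)$. Altogether
\[
\nu\Bigl(\lambda_1\ge\frac1k\Bigr)\le\nu(E_1)+\sum_{j\ne1}\nu(B_j)+\nu(s>s_0)\le\frac1k+k^{-1-\epsilon}+k^4e^{-\sqrt k},
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems \ref{thm:R} and \ref{thm:centroid} give
\[
\beta_n(D)\ge\max\Bigl\{\frac1{n+1},\ \frac{W(L/e)}L\Bigr\}.
\]
This proves the asymptotic lower bound and the statement about bounded $L$.

For the upper bound, consider a sequence of pairs $(n,D)$ with $L\to\infty$. Passing to a subsequence, we may assume that $n$ is constant or tends to infinity. If $n$ is constant then $D\to\infty$, and $\beta_n(D)\to\frac1{n+1}$ by Theorem \ref{thm:R}. Otherwise fix $\epsilon\le\frac1{50}$ and take
\[
k=\min\left\{n+1,\ \Bigl\lfloor\frac L{(1+9\epsilon)\log L}\Bigr\rfloor\right\}.
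\]
Then $k\to\infty$ and $(1+9\epsilon)k\log k\le L$. Proposition \ref{prop:example} gives $\beta_n(D)\le\frac{1+\epsilon}k$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Small Bodies in Variable Curvature}\label{sec:variable}

A perturbation of size $\eta$ bends geodesics by an amount of order $\eta$. This is significant for a body whose thickness is also of order $\eta$. We first work in the geometry that such a thin body sees in the limit, and then realize that geometry by a metric.

Write $n=m+k-1$ and $V=\{\zeta\in\R^k\mid\sum\zeta_i=0\}$. Let $\Gamma$ be a smooth, compactly supported field of $V$-valued quadratic forms on $\R^m$. A \emph{$\Gamma$-geodesic} in $\R^m\times V$ is a solution of
\begin{equation}\label{eq:model}
\ddot x=0,\qquad \ddot\zeta=\Gamma_x(\dot x).
\end{equation}
Points $c=(a,\alpha)$ and $y=(x,\zeta)$ are joined by a unique $\Gamma$-geodesic on $[0,1]$. With $u=x-a$, its initial velocity is
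\begin{equation}\label{eq:log}
\log_c^0y=\Bigl(u,\ \zeta-\alpha-\int_0^1(1-t)\,\Gamma_{a+tu}(u)\,dt\Bigr).
\end{equation}

\begin{lemma}\label{lem:model}
Let $0<\epsilon\le\frac1{50}$, let $n$ be sufficiently large, and put $k=\lfloor(1-9\epsilon)n/\log n\rfloor$. There are a field $\Gamma$, a number $\sigma>0$, and smooth functions $f_1,\dots,f_k$ on $\R^m\times V$ with the following properties.
\begin{enumerate}
\item Each $f_i$ is convex along $\Gamma$-geodesics. The set $K=\{\max_i f_i\le0\}$ is a Euclidean convex body in $\{|x|\le2\}$, and every $f_i$ is negative on its interior.
\item Let $\mathbb P$ be normalized Lebesgue measure on $K$. For each $c\in K$ there is a non-zero linear function $\ell$, of norm at most $1$, with
\[
\mathbb P\bigl(\ell(\log_c^0y)\ge-\sigma\bigr)\le\frac{1+2\epsilon}k .
\]
\end{enumerate}
\end{lemma}

The body $K$ will be a slightly rounded cone, whose fiber over $x$ is a simplex that shrinks as $|x|$ grows. Around the axis $x=0$ we place a thin shell, finely divided into $k$ colors. A geodesic that crosses the shell in color $i$ is deflected by a vector determined by $i$. Seen from a point near the axis, the volume then appears to lie in $k$ clusters.

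\begin{proof}
\emph{The body.} Let $0<\omega\le\epsilon$, to be fixed below. Choose a smooth function $\psi$ with $\psi(0)=\psi'(0)=0$, such that $\psi''\ge0$ is supported in $[\epsilon,\epsilon+\omega]$ and has integral $1$. For some $\rho\in[\epsilon,2\epsilon]$ we have $\psi(r)\ge r-\rho$, with equality when $r\ge2\epsilon$. Define
\[
f_i(x,\zeta)=\frac{\psi(|x|)-1}k-\zeta_i .
\]
The fiber of $K$ over $x$ is a simplex with volume proportional to $(1-\psi(|x|))_+^{k-1}$. Under $\mathbb P$, the direction $x/|x|$ is uniform and independent of $|x|$.

Let $K^*\supset K$ be the body obtained by replacing $\psi(r)$ with $r-\rho$. For a uniform point of $K^*$, the ratio $|x|/(1+\rho)$ has the law of the $m$-th smallest of $n$ independent uniform variables on $[0,1]$. So $|x|<1-\epsilon$ has probability at most $\binom nm(1-\epsilon)^m$, which is at most $e^{-\epsilon n/2}$ for large $n$ because $k=o(n)$. The two bodies agree where $|x|\ge2\epsilon$, so $\vol K\ge\frac12\vol K^*$. It follows that, for $0\le t\le1$,
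\begin{equation}\label{eq:tails}
\mathbb P(|x|<1-\epsilon)\le2e^{-\epsilon n/2},\qquad
\mathbb P(\zeta_i\ge t)\le2\Bigl(1-\frac t{1+2\epsilon}\Bigr)^n .
\end{equation}
For the second bound, note that $\zeta_i\ge t$ implies $f_i\le-t$ on $K$. The fibers of $K\cap\{f_i\le-t\}$ have volume at most $(1+\rho-t-|x|)_+^{k-1}$, with the same constant of proportionality, and the integral of this over $x$ is proportional to $(1+\rho-t)^n$.

\medskip
\noindent\emph{The colors.} Suppose $|a|\le\epsilon^2$ and $1-\epsilon\le|x|\le2$. Let $\pi_a(x)\in S^{m-1}$ be the direction of the point where the segment $[a,x]$ meets the sphere of radius $\epsilon$. For fixed $a$ and $|x|$, the map $x/|x|\mapsto\pi_a(x)$ is a diffeomorphism of $S^{m-1}$, and it depends smoothly on these parameters. The conditional densities of $\pi_a(x)$ given $|x|$ therefore form a bounded equicontinuous family, which does not depend on $\omega$.

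Cut $S^{m-1}$ into small cells. Cut each cell into $k$ pieces of equal area with boundaries of measure zero, and let $A_i$ be the union of the $i$-th pieces. If the cells are small enough, every density in the family gives $A_i$ mass at most $(1+\frac\epsilon2)/k$. Choose $s>0$ so that they all give the $2s$-neighborhood $U_i$ of $A_i$ mass at most $(1+\epsilon)/k$. Let $p_1,\dots,p_k$ be a smooth partition of unity on $S^{m-1}$, with $p_i$ supported within distance $s$ of $A_i$.

The segment $[a,x]$ crosses the shell $\{\epsilon\le r\le\epsilon+\omega\}$ once. Its line passes within $\epsilon^2$ of the origin, so during the crossing $r(t)=|a+tu|$ satisfies
\begin{equation}\label{eq:speed}
\dot r\ge|u|\sqrt{1-\epsilon^2}.
\end{equation}
We can thus fix $\omega$ so small that, for all such $a$ and $x$, the direction of $a+tu$ stays within distance $s$ of $\pi_a(x)$ during the crossing. Define
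\[
\Gamma_x(u)_i=\psi''(|x|)\Bigl(\frac1k-p_i\bigl(x/|x|\bigr)\Bigr)\bigl\langle x/|x|,u\bigr\rangle^2 .
\]
These components sum to zero, as they must. The Hessian of $\psi(|x|)$ is at least $\psi''(|x|)\langle x/|x|,\cdot\rangle^2$. Hence along a $\Gamma$-geodesic
\[
\frac{d^2}{dt^2}f_i\ge\psi''(|x|)\,p_i\bigl(x/|x|\bigr)\bigl\langle x/|x|,\dot x\bigr\rangle^2\ge0 ,
\]
which gives the first property.

\medskip
\noindent\emph{The halfspaces.} Put $\sigma=\min\{\epsilon/k,\epsilon^2/2\}$, and let $c=(a,\alpha)\in K$.

If $|a|>\epsilon^2$, let $\ell$ be the component along $(a/|a|,0)$. Then $\ell(\log^0_cy)\ge-\sigma$ forces $\langle x/|x|,a/|a|\rangle\ge\epsilon^2/4$. This spherical cap has measure at most $e^{-m\epsilon^4/32}$, which is $o(\frac1k)$.

If $|a|\le\epsilon^2$, choose $i$ with $\alpha_i\ge0$, and let $\ell$ be the $i$-th coordinate on $V$. Suppose that $|x|\ge1-\epsilon$ and $\pi_a(x)\notin U_i$. Then $p_i$ vanishes during the crossing. We also have $|u|\ge1-2\epsilon$, and $t|u|\le3\epsilon$ during the crossing. By \eqref{eq:speed},
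\[
\int_0^1(1-t)\,\Gamma_{a+tu}(u)_i\,dt=\frac1k\int_0^1(1-t)\,\psi''(r)\,\dot r^2\,dt\ge\frac{(1-5\epsilon)\sqrt{1-\epsilon^2}}k\ge\frac{1-6\epsilon}k .
\]
By \eqref{eq:log}, the inequality $\ell(\log_c^0y)\ge-\sigma$ then forces $\zeta_i\ge(1-7\epsilon)/k$. Using \eqref{eq:tails} and $\frac{1-7\epsilon}{1+2\epsilon}\ge1-9\epsilon$, we conclude that
\[
\mathbb P\bigl(\ell(\log_c^0y)\ge-\sigma\bigr)\le2e^{-\epsilon n/2}+\frac{1+\epsilon}k+2e^{-(1-9\epsilon)n/k}.
\]
The last term is at most $\frac2n=o(\frac1k)$, and the second property follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variable}]
Take $\epsilon$, $\Gamma$, $f_i$ and $K$ as in Lemma \ref{lem:model}. Fix a small $r>0$, and give the point $(rx,z)\in\R^m\times V$ of the unit ball Klein model the coordinates $(x,z)$. Let $g$ be the hyperbolic metric. Let $\chi$ be a smooth function on $V$ that equals $1$ near $0$ and is supported in $|z|\le r$. Define
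\[
h=\frac{2\chi(z)}{1-r^2|x|^2}\,\langle z,\Gamma_x(dx)\rangle,\qquad g_\eta=g+\eta h .
\]
The tensor $h$ has compact support. So $g_\eta\to g$ in $C^\infty$ as $\eta\to0$, and $g_\eta$ is a Hadamard metric for small $\eta$.

\medskip
\noindent\emph{Geodesics.} Let $\nabla$ be the Levi-Civita connection of $g$. That of $g_\eta$ is $\nabla+\eta B_\eta$, where
\[
2g_\eta(B_\eta(u,u),w)=2(\nabla_uh)(u,w)-(\nabla_wh)(u,u).
\]
Thus $B_\eta$ is smooth in $\eta$, including at $\eta=0$. On $\{z=0\}$ the tensor $h$ vanishes, so its covariant and coordinate derivatives agree there. Also, on $\{z=0\}$ the $x$- and $z$-directions are $g$-orthogonal, and the $z$-block of $g$ is $|dz|^2/(1-r^2|x|^2)$. For $u$ tangent to $\{z=0\}$ it follows that
\[
B_0(u,u)=-(0,\Gamma_x(u)).
\]

The geodesics of $g$ are straight lines in these coordinates. Hence, up to reparametrization, the geodesics of $g_\eta$ are the solutions $p=(x,z)$ of $\ddot p=-\eta B_\eta(\dot p,\dot p)$. Substituting $z=\eta\zeta$ turns this into
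\begin{equation}\label{eq:scaled}
\ddot x=-\eta B_\eta^x,\qquad \ddot\zeta=-B_\eta^z .
\end{equation}
Here the two components of $B_\eta$ are evaluated at the point $(x,\eta\zeta)$, on the vector $(\dot x,\eta\dot\zeta)$ taken twice. The system \eqref{eq:scaled} is smooth in $\eta$, and at $\eta=0$ it is \eqref{eq:model}. From now on we use the coordinates $(x,\zeta)$.

For \eqref{eq:model}, the map from initial velocity to endpoint has a triangular derivative with unit diagonal. Apply the implicit function theorem on the compact set $K\times K$. For small $\eta$, any $c,y\in K$ are joined by a solution of \eqref{eq:scaled} on $[0,1]$, and these solutions converge in $C^1$ to the $\Gamma$-geodesics, uniformly in $c$ and $y$. Write $\log_c^\eta y$ for the initial velocity. Geodesics of a Hadamard metric are unique, so $\log^\eta_cy$ is a positive multiple of $\exp_c^{-1}y$ for $g_\eta$. For small $\eta$ we have $|\log_c^\eta y-\log_c^0y|\le\sigma$. Lemma \ref{lem:model} therefore provides, at every $c\in K$, a $g_\eta$-halfspace of $\mathbb P$-measure at most $(1+2\epsilon)/k$.

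\medskip
\noindent\emph{Convexity.} All the connecting curves lie in a fixed compact set $C\subset\{|x|\le3\}$. Let $E=A|x|^2+|\zeta|^2$. Along a $\Gamma$-geodesic,
\[
\tfrac12\ddot E=A|\dot x|^2+|\dot\zeta|^2+\langle\zeta,\Gamma_x(\dot x)\rangle .
\]
For large $A$, this is a positive definite form in the velocity at every point of $C$. Fix $\xi>0$ so small that
\[
S=\{\max_i f_i+\xi E\le0\}\subset K
\]
has $\mathbb P(S)\ge\frac1{1+\epsilon}$. The second derivative of each $f_i+\xi E$ along \eqref{eq:model} is positive definite on $C$. By compactness the same holds along \eqref{eq:scaled} for small $\eta$. So $S$ is a convex body for $g_\eta$.

\medskip
\noindent\emph{Diameter and depth.} In the Klein ball, $S$ lies within Euclidean distance $2r+O(\eta)$ of the origin. In the coordinates $(x,\zeta)$, the volume density of $g_\eta$ on $K$ is a constant multiple of $(1-r^2|x|^2)^{-(n+1)/2}(1+O(\eta))$. Choosing $r$ small, and then any sufficiently small $\eta$, we get $\diam S\le D$ and $\mu_S\le(1+\epsilon)^2\,\mathbb P$.

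A point outside $S$ has depth zero, since the gradient of the convex function $d(\cdot,S)$ at that point defines a halfspace missing $S$. Hence
\[
\beta(S)\le\frac{(1+\epsilon)^2(1+2\epsilon)}k=(1+O(\epsilon))\frac{\log n}n
\]
for large $n$. Starting from a smaller $\epsilon$ completes the proof.
\end{proof}

\appendix
\section{Hyperbolic Overview}\label{app}

The facts about models recalled here are standard; see \cite{Rat}. Let $q$ be a quadratic form on $\R^{n+1}$ with one positive and $n$ negative directions. We also write $q$ for its bilinear form. Then $\Hn$ is one sheet of $\{q=1\}$, and geodesics are its intersections with planes through the origin.

Take an affine hyperplane that misses the origin and whose direction space is negative definite for $q$. The set where $q>0$ in this hyperplane is an open ellipsoid. The map $p\mapsto p/\sqrt{q(p)}$ identifies it with $\Hn$, and we call it a Klein model. In it, geodesics are straight chords, and
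\begin{equation}\label{eq:dist}
\cosh d(p,p')=\frac{q(p,p')}{\sqrt{q(p)q(p')}},\qquad d\!\vol=\text{const}\cdot q(p)^{-(n+1)/2}\,dp .
\end{equation}
The standard choice gives the unit ball, with
\[
g=\frac{|dx|^2}{1-|x|^2}+\frac{\langle x,dx\rangle^2}{(1-|x|^2)^2},\qquad w=(1-|x|^2)^{-(n+1)/2}.
\]

We use the localization lemma of Lov\'asz and Simonovits \cite{LS}, in the form stated in \cite{KLS}.

\begin{theorem}[Localization]\label{thm:LS}
Let $f_1,f_2$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. Then there are points $x,y\in\R^n$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1f_i((1-s)x+sy)\,l(s)^{n-1}\,ds>0,\qquad i=1,2 .
\]
\end{theorem}

In the Klein model, the weighted segments produced by this theorem are the needles of Section \ref{sec:lower}.

\begin{lemma}\label{lem:klein}
Let $p(s)$ be an affinely parametrized, non-degenerate segment in a Klein model. Let $l(s)\ge0$ be affine and not identically zero. Then $l(s)^{n-1}q(p(s))^{-(n+1)/2}\,ds$ is a positive multiple of a needle.
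\end{lemma}

\begin{proof}
Choose a linear function $a$ on $\R^{n+1}$ with $a(p(s))=l(s)$. At the corresponding point $y=p/\sqrt{q(p)}$ of the hyperboloid we have $l=\sqrt{q(p)}\,a(y)$. By the one-dimensional case of \eqref{eq:dist}, arclength is $dt=\text{const}\cdot ds/q(p)$. The powers of $q(p)$ cancel, leaving a constant multiple of $a(y)^{n-1}\,dt$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BOS} V.-E. Brunel, S. Ohta and J. Serres. A generalization of Gr\"unbaum's inequality in RCD$(0,N)$-spaces. arXiv:2408.15030.

\bibitem{CMS} D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.} 146 (2001), 219--257.

\bibitem{CMB} C. Criscitiello, D. Mart\'inez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? arXiv:2307.12743.

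\bibitem{FLLMT} M. Fradelizi, D. Langharst, J. Liu, F. Mar\'in Sola and S. Tang. Gr\"unbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759.

\bibitem{Gal} G. A. Galperin. A concept of the mass center of a system of material points in the constant curvature spaces. \emph{Comm. Math. Phys.} 154 (1993), 63--84.

\bibitem{G} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{HMTY} Y. Huang, S. Myroshnychenko, K. Tatarko and V. Yaskin. On hyperbolic and functional analogues of questions of Gr\"unbaum and Loewner. arXiv:2606.04482.

\bibitem{JCM} Y. Jiang, X. Chang and C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242.

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13 (1995), 541--559.

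\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993), 359--412.

\bibitem{Mar} T. H. Marshall. Asymptotic volume formulae and hyperbolic ball packing. \emph{Ann. Acad. Sci. Fenn. Math.} 24 (1999), 31--43.

\bibitem{Mil} J. Milnor. How to compute volume in hyperbolic space. In \emph{Collected Papers, Vol. 1: Geometry}. Publish or Perish, 1994.

\bibitem{MRTY} S. Myroshnychenko, D. Ryabogin, K. Tatarko and V. Yaskin. The spherical Gr\"unbaum inequality. arXiv:2607.16924.

\bibitem{Rat} J. G. Ratcliffe. \emph{Foundations of Hyperbolic Manifolds}. Springer, 1994.

\bibitem{R} A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738.

\end{thebibliography}

\end{document}
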